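\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dfree}{D_{\mathrm{free}}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Fuel Cost of Low Thrust in Keplerian Transfers\\ above an Atmosphere}
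\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Chitour proved that an arbitrarily weak engine, given enough fuel, can steer a
satellite between any two ellipses lying above the atmosphere. Around a point mass and in
free time, a weak engine does not even need a larger velocity increment $\Delta v$ than a
strong one. We show that the atmosphere destroys this second property: for some plane
changes, all sufficiently weak engines need more $\Delta v$ than one impulse, by a factor
arbitrarily close to $\kappa=1/(2\sin\frac12)=1.0429\ldots$ The factor $\kappa$ is never
exceeded in two settings. The first is the comparison with impulsive transfers whose
coasting orbits clear the atmosphere. The second is the comparison with all transfers
through elliptic orbits, when the terminal orbits have a common perigee direction. For
arbitrary terminal orbits, the latter comparison is proved with the factor $3$. It follows
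that an orbital transfer with finite fuel can have a positive limiting thrust. For
rotations by at most one radian about the line of apsides of a very elongated orbit grazing
the atmosphere, we determine the least $\Delta v$ as a function of the thrust, to leading
order.
\end{abstract}

\tableofcontents

\section{Introduction}

An electric engine delivers a very small force, and a satellite equipped with one may need
hundreds of revolutions for a manoeuvre that a chemical engine completes in minutes. Two
questions then arise. The first is whether the target can still be reached. The second is
whether it can be reached with the same velocity increment $\Delta v$, the quantity that
fixes the fuel consumption once the exhaust speed is known.

The first question is well understood. Controllability among elliptic orbits for every
positive thrust is proved in Refs.~\cite{CN,BCT}, and general systems with a periodic drift
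are treated in Ref.~\cite{CDHP}. Chen and Chitour~\cite{CC} added the constraint that the
satellite stay above the atmosphere. They showed that the orbital transfer problem (OTP),
between ellipses that clear the atmosphere, remains controllable for every thrust if the
fuel suffices. In contrast, insertion from an ellipse that meets the atmosphere requires a
thrust above a limiting value.

Around a point mass, the second question has a classical positive answer. An impulse can be
split into small pieces fired at successive passages through the same point, so the least
$\Delta v$ of a time-free transfer through ellipses does not depend on the thrust (see
Refs.~\cite{Marec,BM}). Losses due to finite thrust are usually studied for a limited
duration or number of revolutions, as in Refs.~\cite{Robbins,TJ}. One may therefore hope to
improve the result of Ref.~\cite{CC} to controllability for every thrust \emph{with the same
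fuel}. Splitting obviously fails if an intermediate orbit meets the atmosphere, and guidance
laws impose a perigee constraint for related reasons (Ref.~\cite{SKG}). However, we know of
no earlier proof that the resulting loss is unavoidable, and of no universal bound on it.

In this paper we show that the improvement is false, and we measure by how much. Set
\[
\kappa=\frac{1}{2\sin\frac12}=1.0429\ldots
\]
We prove a lower bound on the $\Delta v$ of weak engines, valid for all admissible controls
and all durations. For suitable plane changes it exceeds the cost of one impulse by a factor
tending to $\kappa$ (Proposition~\ref{PR:lower}). Conversely, the least $\Delta v$ of any
engine is at most $\kappa$ times the cost of any impulsive transfer whose coasting orbits
clear the atmosphere (Proposition~\ref{PR:impulse}). If the terminal orbits have a common
perigee direction, for instance if both are circular, the same bound holds against every
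transfer through ellipses, even one that passes through the planet
(Proposition~\ref{PR:aligned}). Without this assumption we obtain only the factor $3$
(Proposition~\ref{PR:three}). Finally, for plane changes of at most one radian about the
line of apsides of very elongated grazing orbits, we find the asymptotic relation between
thrust and $\Delta v$ (Proposition~\ref{PR:law}), and hence the limiting thrust for a given
fuel load (Corollary~\ref{CO:limiting}).

Several tools come from the classical theory of impulsive transfers, due to Contensou,
Edelbaum, Lawden, Marchal, Marec and others (Refs.~\cite{GD,Marec,VM}). They are the
splitting of impulses, the bi-parabolic transfer, the reduction to burns at the apsides by
convexification, and the ordering of such burns. Lemmas~\ref{LE:split}--\ref{LE:exchange}
are versions of these ideas, proved here in the exact form that we need.

Section~\ref{SE:notation} introduces the model and the costs. The upper bounds, the lower
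bound and the limiting thrust are treated in turn in Section~\ref{SE:main}.
Section~\ref{SE:numerical} evaluates the bounds on two Earth orbits, and
Section~\ref{SE:conclusion} concludes. One elementary lemma is proved in the Appendix.

\section{Notations and definitions}\label{SE:notation}

\subsection{Dynamics}

We choose units in which the gravitational parameter $\mu$ and the radius $r_c$ of the
atmosphere equal $1$, and we write $r=\|\br\|$, $v=\|\bv\|$. As in Ref.~\cite{CC}, the
satellite obeys
\[
\Sigma_{\mathrm{sat}}:\quad \dot\br=\bv,\qquad
\dot\bv=-\frac{\br}{r^3}+\frac{\btau}{m},\qquad
\dot m=-\beta\|\btau\|,\qquad \|\btau\|\le\tau_{\max}.
\]
Most of the work is done on the system with state $\bx=(\br,\bv)$ and measurable control $\bu$,
\[
\Sigma_\eps:\quad \dot\br=\bv,\qquad \dot\bv=-\frac{\br}{r^3}+\bu,\qquad \|\bu\|\le\eps .
\]
The \emph{cost}, or $\Delta v$, of a trajectory is $\int\|\bu\|\,dt$. The homothety
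$S_k(\br,\bv)=(k\br,k^{-1/2}\bv)$, with time multiplied by $k^{3/2}$, maps trajectories to
trajectories. It multiplies controls by $k^{-2}$ and costs by $k^{-1/2}$.

\subsection{First integrals and regions}

Let $\bh=\br\times\bv$, $h=\|\bh\|$, $E=v^2/2-1/r$ and $\bL=\bv\times\bh-\br/r$. On the
periodic region $\cP=\{h\neq0,\ E<0\}$, let $r_p\le r_a$ be the perigee and apogee radii of
the osculating orbit, and set $p=1/r_p$, $q=1/r_a$. The speeds $v_p$ and $v_a$ at the two
apsides satisfy
\begin{equation}\label{EQ:apsides}
h^2=\frac{2}{p+q},\qquad v_p=ph,\qquad v_a=qh,\qquad -2E=v_pv_a .
\end{equation}
The admissible region and the stable region of Ref.~\cite{CC} are
\[
\cA=\{\bx\in\cP: r>1\},\qquad \cP^+=\{\bx\in\cP: r_p>1\}.
\]
Let $\bn=\bh/h$ and $\omega=\|\dot\bn\|$. If $u_r,u_t,u_n$ are the radial, transverse and
normal components of $\bu$, then
\begin{equation}\label{EQ:gauss}
\dot E=\bv\cdot\bu,\qquad \dot\bh=\br\times\bu,\qquad \dot h=ru_t,\qquad
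\omega=\frac{r|u_n|}{h},\qquad \ddot r=\frac{h^2}{r^3}-\frac1{r^2}+u_r .
\end{equation}
The \emph{angle} between two orbits is the angle in $[0,\pi]$ between their vectors $\bn$.

\subsection{Costs of the OTP}

\begin{definition}[Least costs]
For $\bx_i,\bx_f\in\cP^+$, let $D_\eps(\bx_i,\bx_f)$ be the infimum of the costs of the
trajectories of $\Sigma_\eps$, of any duration, that join $\bx_i$ to $\bx_f$ within $\cA$. Set
\[
D_0=\lim_{\eps\to0}D_\eps=\sup_{\eps>0}D_\eps,\qquad D_\infty=\inf_{\eps>0}D_\eps .
\]
Define $\Dfree$ like $D_\infty$, with $\cP$ in place of $\cA$.
\end{definition}

\noindent Thus $\Dfree\le D_\infty\le D_\eps\le D_0$, and $D_\eps$ is finite by
Ref.~\cite[Proposition~1]{CC}. These functions satisfy the triangle inequality. They depend
only on the two terminal orbits, since coasting in $\cP^+$ is periodic and costs nothing.
Note that the trajectories defining $D_\eps$ may leave $\cP^+$.

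\begin{definition}[Safe impulsive transfer]
A safe impulse is a jump from $(\br,\bv_0)\in\cP^+$ to $(\br,\bv_1)\in\cP^+$, and its cost
is $\|\bv_1-\bv_0\|$. We denote by $I(\bx_i,\bx_f)$ the infimum of the total costs of the
finite sequences of coasts and safe impulses that lead from $\bx_i$ to $\bx_f$.
\end{definition}

\begin{definition}[Aligned orbits]
Two orbits are aligned if they have a common perigee direction. For a circular orbit, every
direction in its plane counts as a perigee direction. A transfer between two congruent
aligned orbits making an angle $\theta$ is called a plane change of angle $\theta$.
\end{definition}

\noindent Two circular orbits are always aligned. So are a circular orbit and an ellipse
whose line of apsides lies in the plane of the circle.

\section{Controllability with finite fuel}\label{SE:main}

We first record that the thrust level is irrelevant inside $\cP^+$.

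\begin{lemma}[Splitting]\label{LE:split}
Let $\eps>0$. As $\bx'\to\bx$, uniformly for $\bx$ in a compact subset of $\cP^+$:
\begin{description}
\item[$1)$] $D_\eps(\bx,\bx')=O(\|\bx'-\bx\|)$;
\item[$2)$] $D_\eps(\bx,\bx')\le(1+o(1))\|\bdelta\|$ if $\bx=(\br,\bv)$ and
$\bx'=(\br,\bv+\bdelta)$.
\end{description}
Consequently, if $s\mapsto(\br,\bv(s))$ is a Lipschitz path in $\cP^+$ with $\br$ fixed,
then the value of $D_0$ between its endpoints is at most the length of $\bv(\cdot)$.
\end{lemma}

\begin{proof}
Let $\br_0(t)$ and $\br_1(t)$ be the free motions through $\bx$ and $\bx'$ at $t=0$. For 1),
follow the curve $\br_0+\psi\,(\br_1-\br_0)$ on $[-1,1]$, where $\psi$ is smooth, equal to
$0$ near $-1$ and to $1$ near $1$. Its control is $O(\|\bx'-\bx\|)$, and it stays in $\cP^+$.

For 2), the function $\bd(t)=(\br_1(t)-\br_0(t))/t$ satisfies $\bd(0)=\bdelta$ and has norm
$O(\|\bdelta\|)$ in $C^2[-1,1]$. Fix $T\in(0,1]$ and let $g(t)=(t+T)^2/(4T)$. The curve
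$\br_0+g\bd$ agrees to first order with $\br_0$ at $-T$ and with $\br_1$ at $T$. On $[-T,T]$
its control is $\bdelta/(2T)+O(\|\bdelta\|)$, with a constant independent of $T$. For small
$\bdelta$, it is thus a trajectory of $\Sigma_\eps$ in $\cP^+$ of cost
$(1+O(T))\|\bdelta\|$. Since $T$ is arbitrary, 2) follows. The last assertion is obtained by
subdividing the path.
\end{proof}

\begin{remark}\label{RE:arc}
Consider a plane change of angle $\theta<\pi$. At the apogee, the two velocities can be
joined by an arc of a circle or by its chord, which gives
\[
D_0\le\theta v_a,\qquad \max(I,D_\infty)\le 2v_a\sin(\theta/2).
\]
For $D_\infty$, use a short strong burn along the chord, which lies in $\cA$, and correct
the final error by Lemma~\ref{LE:split}. The chord need not lie in $\cP^+$.
\end{remark}

The next lemma compares an arbitrary burn with burns at the apsides. For $p\ge q>0$ and
$(\dot p,\dot q,\omega)\in\mathbb{R}^3$, put $\xi_p=-ph^3\dot q/4$, $\xi_a=-qh^3\dot p/4$ and
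\[
N_{p,q}(\dot p,\dot q,\omega)=\min_{\omega_p+\omega_a=\omega}
\Big(\sqrt{\xi_p^2+v_p^2\omega_p^2}+\sqrt{\xi_a^2+v_a^2\omega_a^2}\Big).
\]
This is a norm on $\mathbb{R}^3$, continuous in $(p,q)$ and nondecreasing in $|\omega|$. By
Eq.~\eqref{EQ:apsides}, we have $\xi_p=\dot q\,\partial_qv_p$,
$\xi_a=\dot p\,\partial_pv_a$ and
\begin{equation}\label{EQ:xi}
\dot E=v_p\xi_p+v_a\xi_a,\qquad \dot h=r_p\xi_p+r_a\xi_a .
\end{equation}

\begin{lemma}[Reduction to the apsides]\label{LE:apsides}
Along any trajectory in $\cP$ with bounded control, for almost every $t$,
\begin{equation}\label{EQ:N}
N_{p,q}(\dot p,\dot q,\omega)\le\|\bu\| ,
\end{equation}
and consequently
\begin{equation}\label{EQ:calibration}
|\dot E|+2|E|\,\omega\le\sqrt{v_p^2+v_a^2}\;\|\bu\| .
\end{equation}
\end{lemma}

\begin{proof}
The functions $p,q=(1\pm\|\bL\|)/h^2$ are locally Lipschitz in time. Almost everywhere on
$\{p=q\}$ we have $\dot p=\dot q$, hence $\xi_p=\xi_a=u_t/2$. The choice $\omega_p=\omega_a$
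then gives Eq.~\eqref{EQ:N}.

Suppose $p>q$. For all real $c_1,c_2,c_3$, Eq.~\eqref{EQ:gauss} and the Cauchy--Schwarz
inequality give
\[
c_1\dot E+c_2\dot h+c_3\omega\le\|\bu\|
\Big[c_1^2\Big(2E+\frac2r\Big)+2c_1c_2h+c_2^2r^2+\frac{c_3^2r^2}{h^2}\Big]^{1/2}.
\]
The bracket is convex in $r\in[r_p,r_a]$, so it is largest at an apsis. At $r=r_j$,
$j\in\{p,a\}$, it equals $(c_1v_j+c_2r_j)^2+c_3^2/v_j^2$. This is the square of the support
function of
\[
K_j=\{(v_j\xi,\ r_j\xi,\ \omega'):\ \xi^2+v_j^2\omega'^2\le1\}.
\]
Hence $(\dot E,\dot h,\omega)\in\|\bu\|\operatorname{conv}(K_p\cup K_a)$. Since $p>q$, the
linear system \eqref{EQ:xi} determines $\xi_p$ and $\xi_a$ uniquely, and Eq.~\eqref{EQ:N}
follows. Finally, for $j\in\{p,a\}$,
\[
v_j|\xi_j|+v_pv_a|\omega_j|\le\sqrt{v_p^2+v_a^2}\,\sqrt{\xi_j^2+v_j^2\omega_j^2}.
\]
Adding these two inequalities gives Eq.~\eqref{EQ:calibration}.
\end{proof}

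\subsection{Upper bounds for OTP}

\begin{lemma}[Bi-parabolic transfer]\label{LE:parabolic}
For $\bx_i,\bx_f\in\cP^+$, we have $D_0(\bx_i,\bx_f)\le\frac12\big(v_a(\bx_i)+v_a(\bx_f)\big)$.
\end{lemma}

\begin{proof}
Increase the speed at the perigee until the apogee radius has a large value $R$. By
Lemma~\ref{LE:split} and Eq.~\eqref{EQ:apsides}, this costs at most
\[
\sqrt{2p}-v_p=\frac{v_pv_a}{\sqrt{2p}+v_p}\le\frac{v_a}{2}.
\]
At the apogee, increase the speed until the orbit is circular. At a node, turn the velocity
about the radius until $\bn$ has its final value. Then descend by the first two operations in
reverse. All these paths lie in $\cP^+$, and the three operations at distance $R$ cost
$O(R^{-1/2})$. Let $R\to\infty$.
\end{proof}

\begin{proposition}\label{PR:impulse}
For all $\bx_i,\bx_f\in\cP^+$, we have $D_0(\bx_i,\bx_f)\le\kappa\, I(\bx_i,\bx_f)$.
\end{proposition}

\begin{proof}
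It suffices to treat one safe impulse from $(\br,\bv_0)$ to $(\br,\bv_1)$. Use cylindrical
coordinates $(z,w,\varphi)$ about the axis $\br$ in velocity space, so that $z$ is the radial
velocity and $w=h/r$. Let $\theta\in[0,\pi]$ be the difference of the azimuths,
$\Delta z=z_1-z_0$ and $\Delta w=w_1-w_0$. The cost $c$ of the impulse satisfies
\begin{equation}\label{EQ:chord}
c^2=\Delta z^2+\Delta w^2+4w_0w_1\sin^2\frac\theta2\ \ge\ (w_0+w_1)^2\sin^2\frac\theta2 .
\end{equation}
Suppose $\theta\ge1$. Since $w\ge v_a$ on every orbit, Lemma~\ref{LE:parabolic} gives
$D_0\le(w_0+w_1)/2\le\kappa c$.

Suppose $\theta\le1$. As $r>1$, the condition $r_p>1$ says that the radius $1$ is
inaccessible, that is, $h^2/2-1>E$. The fibre of $\cP^+$ over $\br$ is therefore
\[
z^2+w^2<\frac2r,\qquad w>\Big(\frac{z^2+2-2/r}{r^2-1}\Big)^{1/2}.
\]
These conditions do not involve $\varphi$, and they define a convex set of pairs $(z,w)$.
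Let $(z,w)$ vary linearly in $s\in[0,1]$, and let $\varphi$ turn by $\theta$ with
$w\,d\varphi/ds$ constant. This path lies in $\cP^+$. Its length $\ell$ satisfies
\[
\ell^2=\Delta z^2+\Delta w^2+\theta^2\bar w^2,\qquad
\bar w=\Big(\int_0^1\frac{ds}{w(s)}\Big)^{-1}.
\]
For $0<x<\pi$ and real $y\ne0$, we have
\[
\frac1{\sin^2x}-\frac1{x^2}\ge\frac13\ge\frac1{y^2}-\frac1{\sinh^2y}.
\]
Both inequalities follow from $\sin^{-2}x-x^{-2}=\sum_{n\neq0}(x-n\pi)^{-2}$: the first by
pairing $n$ with $-n$, the second by taking $x=iy$ and bounding each term by its modulus.
Write $w_1/w_0=e^{2y}$. Then $\bar w^2=w_0w_1\sinh^2y/y^2$ and
$\Delta w^2=4w_0w_1\sinh^2y$, so the second inequality gives
$\bar w^2\le w_0w_1+\Delta w^2/12$, which is also true for $y=0$. The first gives
$1+\theta^2/12\le k^2$, where $k=\theta/(2\sin\frac\theta2)$, with $k=1$ if $\theta=0$. Hence
\[
\ell^2\le\Delta z^2+k^2\Delta w^2+\theta^2w_0w_1\le k^2c^2\le\kappa^2c^2 ,
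\]
and Lemma~\ref{LE:split} completes the proof.
\end{proof}

We now compare $D_0$ with transfers that ignore the atmosphere. The orbits with a given
perigee direction are described by $(p,q,\varphi)$, where $p\ge q>0$ and $\varphi$ is the
angle of rotation about that direction. Two such orbits with the same $p$ meet at their
perigee, and we call the impulse between them a \emph{perigee move}. Two with the same $q$ are
joined by an \emph{apogee move}. Moves are not required to be safe. Their costs are given by
Eq.~\eqref{EQ:chord} with $\Delta z=0$.

\begin{lemma}[Exchange of moves]\label{LE:exchange}
Let $p_1\ge p_0\ge q_0\ge q_1>0$. Consider the two sequences
\[
(p_0,q_0)\to(p_1,q_0)\to(p_1,q_1),\qquad (p_0,q_0)\to(p_0,q_1)\to(p_1,q_1),
\]
in each of which the apogee move changes $\varphi$ by $\varphi_a$ and the perigee move
changes it by $\varphi_p$. The second sequence costs no more than the first.
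\end{lemma}

\begin{proof}
By continuity, we may assume $p_1>p_0$. Put $d_a(q)=v_a(p_0,q)-v_a(p_1,q)>0$ and
$d_p(p)=v_p(p,q_1)-v_p(p,q_0)\ge0$. The apogee move at level $q$ and the perigee move at
level $p$ have costs $c_a(q)$ and $c_p(p)$, where
\begin{align*}
c_a(q)^2&=d_a(q)^2+4v_a(p_0,q)\,v_a(p_1,q)\sin^2(\varphi_a/2),\\
c_p(p)^2&=d_p(p)^2+4v_p(p,q_0)\,v_p(p,q_1)\sin^2(\varphi_p/2).
\end{align*}
Since $-\partial_p\partial_qv_a=(p-q/2)(p+q)^{-5/2}/\sqrt2>0$, the number
$\delta=d_a(q_0)-d_a(q_1)$ is nonnegative. The ratio
$v_a(p_0,q)/v_a(p_1,q)=\sqrt{(p_1+q)/(p_0+q)}$ is greater than $1$ and decreases with $q$.
Hence $c_a/d_a$, which is at least $1$, is nondecreasing in $q$. It follows that
$c_a(q_0)-c_a(q_1)\ge\delta$.

Next, $v_p+v_a=f(p+q)$ with $f(s)=\sqrt{2s}$ concave, so
\[
d_p(p_0)-d_p(p_1)-\delta=f(p_0+q_1)+f(p_1+q_0)-f(p_0+q_0)-f(p_1+q_1)\le0 .
\]
As $v_p$ increases with $p$, we obtain $c_p(p_0)\le c_p(p_1)+\delta$. Therefore
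$c_p(p_0)+c_a(q_1)\le c_a(q_0)+c_p(p_1)$.
\end{proof}

\begin{proposition}\label{PR:aligned}
If $\bx_i,\bx_f\in\cP^+$ lie on aligned orbits, then
$D_0(\bx_i,\bx_f)\le\kappa\,\Dfree(\bx_i,\bx_f)$.
\end{proposition}

\begin{proof}
Consider a transfer in $\cP$ of cost $V$, and let $\theta$ be the angle between the terminal
orbits. Since $\int\omega\,dt\ge\theta$, there is a Lipschitz function $\varphi(t)$ going
from $0$ to $\theta$ with $|\dot\varphi|\le\omega$. The curve $(p,q,\varphi)(t)$ joins the
terminal orbits among the orbits with their common perigee direction. By Eq.~\eqref{EQ:N},
its length for the norm $N$ is at most $V$.

Subdivide the time interval. Two consecutive points $(p,q,\varphi)$ and $(p',q',\varphi')$ can
be joined by one move of each type, through $(p,q')$ or through $(p',q)$, because at least
one of $p\ge q'$ and $p'\ge q$ holds. Share $\varphi'-\varphi$ between the two moves as in
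the definition of $N$. As the mesh tends to zero, they cost at most
$(1+o(1))N_{p,q}(p'-p,q'-q,\varphi'-\varphi)$, uniformly. By the convexity and continuity of
$N$, for each $\eta>0$ there is a finite chain of moves between the terminal orbits with cost
at most $V+\eta$.

Choose such a chain with the fewest moves. Consecutive moves of the same type can be merged,
so the types alternate. Suppose that the maximum $p_*$ of $p$ over the chain exceeds both
terminal values. The chain then contains an apogee move, a perigee move and an apogee move
\[
(p_0,q_0)\to(p_*,q_0)\to(p_*,q_1)\to(p_2,q_1),\qquad p_0,p_2\le p_* .
\]
Reading the chain backwards if necessary, assume $q_1\le q_0$. Exchange the first two moves
by Lemma~\ref{LE:exchange}, and merge the two apogee moves, which are now consecutive. The
chain becomes shorter and its cost does not increase, a contradiction.

Thus every orbit of the chain has $p<1$, and all its moves are safe impulses. Hence
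$I\le V+\eta$, and Proposition~\ref{PR:impulse} applies.
\end{proof}

\begin{proposition}\label{PR:three}
For all $\bx_i,\bx_f\in\cP^+$, we have $D_0(\bx_i,\bx_f)\le3\,\Dfree(\bx_i,\bx_f)$.
\end{proposition}

\begin{proof}
Let $\bx(t)$ be a transfer in $\cP$, and let $r_0>1$ be the smaller terminal perigee radius.
Put $k(t)=\max(1,r_0p(t))$. Then $\bz(t)=S_{k(t)}\bx(t)$ is a Lipschitz curve in $\cP^+$ from
$\bx_i$ to $\bx_f$. Fix $\eps>0$. By Lemma~\ref{LE:split},
$\Phi(t)=D_\eps(\bx_i,\bz(t))$ is Lipschitz.

For almost every $t$, the point $\bz(t+s)$ is obtained from $\bz(t)$, up to $o(s)$, by a
coast, an impulse $sk^{-1/2}\bu(t)$ and a homothety of ratio $1+s\dot k/k$. A homothety of
ratio $1+\delta$ of an orbit $(p,q)$ is achieved by two tangential impulses at the apsides,
of total size $\frac12pqh^3|\delta|+o(\delta)$. For the orbit of $\bz(t)$ this size is
multiplied by $k^{-1/2}$. Since $|\dot k|/k\le|\dot p|/p$, Lemmas~\ref{LE:split}
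and~\ref{LE:apsides} give
\[
\dot\Phi\le k^{-1/2}\big(\|\bu\|+\tfrac12qh^3|\dot p|\big)\le\|\bu\|+2|\xi_a|\le3\|\bu\| .
\]
Integrating proves the proposition.
\end{proof}

\subsection{Lower bound for OTP}

A weak engine cannot let the perigee fall much below $1$, unless the orbit is very large.

\begin{lemma}\label{LE:confinement}
Let $0<r_0<1$ and $y_*>0$. There is $\eps_0>0$ such that every trajectory of
$\Sigma_{\eps_0}$ in $\cA$ that ends in $\cP^+$ satisfies $r_p>r_0$ whenever $-2E\ge y_*$.
\end{lemma}

\begin{proof}
Extend $r_p=h^2/(1+\|\bL\|)$ continuously to the states with $h=0$. The set
$K=\{r\ge1,\ -2E\ge y_*,\ r_p\le r_0\}$ is compact. Each free motion from $K$ reaches the
radius $(1+r_0)/2$ in finite time, before any collision. By continuous dependence and
compactness, there is $\eps_0>0$ such that every trajectory of $\Sigma_{\eps_0}$ from $K$
enters $\{r<1\}$. A trajectory as in the statement, continued with $\bu=0$, never does so.
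Hence it avoids $K$.
\end{proof}

\begin{proposition}\label{PR:lower}
Let $\bx_i,\bx_f\in\cP^+$ lie on orbits that make an angle $\theta$ and have the same
semi-major axis $a$. Put $R=2a-1$. Then
\[
D_0(\bx_i,\bx_f)\ \ge\ \min\Big(\theta,\frac{2R}{2R+1}\Big)\,
\frac{R}{\sqrt{R^2+1}}\,\sqrt{\frac{2}{R(R+1)}} .
\]
\end{proposition}

\begin{proof}
Write $y=-2E$. Its terminal value is $y_0=2/(R+1)$. For $y\in[0,1]$, set
\[
J(y)=2-y+\frac{y^2}{2-y},\qquad B(y)=\frac{y}{\sqrt{J(y)}} .
\]
With $b=\min(\theta,2R/(2R+1))$, the claim reads $D_0\ge bB(y_0)$. The function $B$ is
increasing, because $(B^{-2})'=-4y^{-3}+y^{-2}+(2-y)^{-2}<0$. From $J'\ge-1$ and $J\ge2-y$ we
get, for $y\le y_0$,
\begin{equation}\label{EQ:B}
bB'=\frac{b}{\sqrt J}\Big(1-\frac{yJ'}{2J}\Big)
\le\frac{b}{\sqrt J}\Big(1+\frac1{2R}\Big)\le\frac1{\sqrt J}.
\end{equation}

Fix $y_*\in(0,y_0)$. Consider first a transfer of cost $V$ along which $r_p\ge1$ whenever
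$y\ge y_*$. At such times $y\le v_p^2\le2-y$, so $v_p^2+v_a^2=v_p^2+y^2/v_p^2\le J(y)$. Then
Eq.~\eqref{EQ:calibration} gives
\[
\|\bu\|\ge\frac{|\dot y|}{2\sqrt{J(y)}}+B(y)\,\omega .
\]
Let $y_1$ be the minimum of $y$ along the transfer. Each value in $(y_1,y_0)$ is taken at
least twice, and $\int\omega\,dt\ge\theta$. If $y_1\ge y_*$, Eq.~\eqref{EQ:B} yields
\[
V\ge\int_{y_1}^{y_0}\frac{dy}{\sqrt J}+\theta B(y_1)\ge bB(y_0).
\]
If $y_1<y_*$, it yields $V\ge\int_{y_*}^{y_0}J^{-1/2}dy\ge b\,(B(y_0)-B(y_*))$. This last
bound therefore holds in both cases.

Now fix $r_0\in(0,1)$. For small $\eps$, Lemma~\ref{LE:confinement} shows that the image under
$S_{1/r_0}$ of every admissible transfer of $\Sigma_\eps$ is of the kind just considered,
with $r_0y_0$ and $r_0y_*$ in place of $y_0$ and $y_*$. The bound obtained depends
continuously on these data. Letting $\eps\to0$, then $r_0\to1$, then $y_*\to0$ proves the
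claim.
\end{proof}

\noindent Combining the four propositions, we obtain the following result.

\begin{corollary}\label{CO:sharp}
The suprema being taken over pairs of distinct orbits in $\cP^+$,
\[
\sup\frac{D_0}{I}=\kappa,\qquad
\sup_{\mathrm{aligned}}\frac{D_0}{D_\infty}=\sup_{\mathrm{aligned}}\frac{D_0}{\Dfree}=\kappa,
\qquad \kappa\le\sup\frac{D_0}{D_\infty}\le\sup\frac{D_0}{\Dfree}\le3 .
\]
\end{corollary}

\begin{proof}
Only the lower bounds remain. Consider the plane change of angle $\theta=2R/(2R+1)$ of an
orbit with apogee radius $R$, and let its perigee radius decrease to $1$. Then
$v_a\to\sqrt{2/(R(R+1))}$. By Remark~\ref{RE:arc} and Proposition~\ref{PR:lower}, the lower
limit of each of the ratios is at least
\begin{equation}\label{EQ:ratio}
\frac{\theta}{2\sin(\theta/2)}\cdot\frac{R}{\sqrt{R^2+1}},
\end{equation}
which tends to $\kappa$ as $R\to\infty$.
\end{proof}

\noindent The quantity \eqref{EQ:ratio} increases with $R$, and it already exceeds $1$ at
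$R=4$, that is, at eccentricity $0.6$.

\subsection{Limiting thrust for OTP}

We now determine how $D_\eps$ passes from the cost of the arc to the cost of the chord. Let
$\rho$ be the free fall from rest,
\[
\ddot\rho=-\rho^{-2},\qquad \rho(0)=1,\qquad \dot\rho(0)=0 .
\]
It reaches $0$ at $t_*=\pi/(2\sqrt2)$. Put $\sigma(t)=\int_0^t\rho$ on $[0,t_*]$, with the
convention $\sigma^{-1}(s)=+\infty$ for $s>\sigma(t_*)$. For $\lambda>0$ and
$\varphi,\theta\in[0,1]$, define
\begin{align*}
G(\lambda,\varphi)&=\min\Big\{\varphi,\
2\lambda\,\sigma^{-1}\Big(\frac{\sin(\varphi/2)}{\lambda}\Big)\Big\},\\
C(\lambda,\theta)&=\inf\Big\{\sum_{j=1}^nG(\lambda,\varphi_j):\ n\ge1,\ \varphi_j\ge0,\
\sum_{j=1}^n\varphi_j=\theta\Big\},\\
F(\lambda,\theta)&=\inf_{0<\chi\le1}\big\{1-\chi+\chi\,C(\lambda\chi^{-5/2},\theta)\big\}.
\end{align*}
The second term in $G$ will be the cost of turning by $\varphi$ in one revolution. The
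function $C$ distributes the turn among revolutions, and $F$ allows the apogee to be raised
first by the factor $1/\chi$. The next lemma is proved in the Appendix.

\begin{lemma}\label{LE:F}
The functions $C$ and $F$ are continuous. Moreover, for $0<\theta\le1$:
\begin{description}
\item[$1)$] $F(\cdot,\theta)$ is nonincreasing, with limits $\theta$ at $0$ and
$2\sin(\theta/2)$ at $\infty$, and it is strictly decreasing where $F<\theta$;
\item[$2)$] $F(\lambda,\theta)<\theta$ if $\lambda>1$, whereas $F(\lambda,\theta)=\theta$ if
$\lambda\le1$ and $\theta\le\pi/4$.
\end{description}
\end{lemma}

\begin{proposition}\label{PR:law}
Fix $\theta\in(0,1]$ and $\lambda>0$. For each large $R$, consider a plane change of angle
$\theta$ of an orbit in $\cP^+$ with apogee radius $R$ and apogee speed $w_R$. Assume that
the perigee radius tends to $1$ as $R\to\infty$. If $\eps=\lambda w_RR^{-3/2}$, then
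\[
\lim_{R\to\infty}\frac{D_\eps}{w_R}=F(\lambda,\theta).
\]
\end{proposition}

\begin{proof}
We have $w_R\sim\sqrt2/R$ and $\eps\sim\sqrt2\lambda R^{-5/2}$, and the terminal energy is
$E_0\sim-1/R$.

\emph{Lower bound: energy.} Take admissible transfers, from perigee to perigee, of cost
$V\le D_\eps+o(w_R)$. By Remark~\ref{RE:arc}, $V=O(1/R)$. Since $v<\sqrt2$ in $\cA$, we have
$|E|=O(1/R)$ throughout. Pass to a sequence $R\to\infty$ along which $V/w_R$ tends to its
lower limit and $\min|E|/|E_0|$ tends to some $\chi\in[0,1]$.

Write $V=V_{\mathrm{near}}+V_{\mathrm{far}}$, according to whether $r\le\sqrt R$ or
$r>\sqrt R$. The total variation of $E$ is at least $(2-2\chi-o(1))/R$. The far zone
contributes $o(1/R)$ to it, because $v=O(R^{-1/4})$ there. Hence
\begin{equation}\label{EQ:near}
V_{\mathrm{near}}\ge(1-\chi-o(1))\,w_R .
\end{equation}
Since $F\le1$, this settles the case $\chi=0$. Assume $\chi>0$.

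\emph{Lower bound: angles.} Put $R'=1/\min|E|\sim R/\chi$. Then $r<R'$, so $h=O(1)$ by
Eq.~\eqref{EQ:gauss}. At $r=\sqrt R$ we have $\dot r^2=2E+2/r-h^2/r^2>0$. The transfer thus
consists of finitely many near and far intervals in alternation, the first and last being
near.

Each near interval contains a time with $\dot r=0$, at which $h^2=2r(1+Er)\ge2-o(1)$. The
total variation of $\bh$ over all near intervals is at most $\sqrt R\,V=o(1)$. Therefore
$h\ge h_*$ on these intervals, for some $h_*=\sqrt2-o(1)$, and $\bn$ turns on them by a total
angle $o(1)$. Let $V_j$ be the cost of the $j$th far interval $I_j$, and let $\varphi_j$ be
the angle between the values of $\bn$ at its ends. Then
\begin{equation}\label{EQ:angles}
\sum_j\varphi_j\ge\theta-o(1),\qquad
\int_{I_j}r\|\bu\|\,dt\ge2h_*\sin\frac{\varphi_j}{2}.
\end{equation}

\emph{Lower bound: one revolution.} In the far zone, $h^2/r$ and $\eps r^2$ are
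$O(R^{-1/2})$. By Eq.~\eqref{EQ:gauss}, $\ddot r\le-\gamma^2/r^2$ there, for some
$\gamma=1-o(1)$ independent of $j$. Take the origin of time at the maximum of $r$ on $I_j$,
and set $\zeta(t)=R'\rho(\gamma|t|R'^{-3/2})$. The difference $d=\zeta-r$ satisfies
\[
\ddot d\ge\frac{\gamma^2(\zeta+r)}{\zeta^2r^2}\,d,\qquad d(0)>0,\qquad \dot d(0)=0 .
\]
It is convex as long as it is positive, so it stays positive. Thus $\zeta$ is defined on all
of $I_j$, and $r\le\zeta$ there. Since $\|\bu\|\le\eps$ and $\zeta$ decreases with $|t|$,
\[
\int_{I_j}r\|\bu\|\,dt\le2\eps\int_0^{V_j/(2\eps)}\zeta\,dt
=2h_*\lambda'\,\sigma\Big(\frac{V_j}{2\lambda'w'}\Big),\qquad
\lambda'=\frac{\eps R'^{5/2}}{\gamma h_*},\quad w'=\frac{h_*}{R'} .
\]
With Eq.~\eqref{EQ:angles}, this gives
$V_j\ge2\lambda'w'\sigma^{-1}(\sin(\varphi_j/2)/\lambda')$. The inequality survives if we
decrease the $\varphi_j$ so that their sum becomes $\theta'=\min(\theta,\sum\varphi_j)$.
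Hence $V_{\mathrm{far}}\ge w'C(\lambda',\theta')$. Now $\lambda'\to\lambda\chi^{-5/2}$,
$w'/w_R\to\chi$ and $\theta'\to\theta$. Adding Eq.~\eqref{EQ:near} and using the continuity
of $C$, we obtain $\liminf D_\eps/w_R\ge F(\lambda,\theta)$.

\emph{Upper bound: reduction to one burn.} Fix $\chi\in(0,1]$ and
$0<\lambda'<\lambda\chi^{-5/2}$, and now put $R'=R/\chi$. By Lemma~\ref{LE:split}, raising
the apogee to $R'$ by tangential thrust at the perigee, and lowering it at the end, costs
$(1-\chi+o(1))w_R$. It suffices to show that, for fixed $\varphi\in(0,1]$, a plane change of
angle $\varphi$ of the raised orbit costs at most $(G(\lambda',\varphi)+o(1))\sqrt2/R'$.
Indeed, one then sums over a fixed partition of $\theta$, optimizes the partition, lets
$\lambda'\to\lambda\chi^{-5/2}$ and optimizes $\chi$. If $G(\lambda',\varphi)=\varphi$, the
claim follows from Remark~\ref{RE:arc}. Otherwise $G(\lambda',\varphi)=2\lambda't_0$, where
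$\lambda'\sigma(t_0)=\sin(\varphi/2)$, and $t_0<t_*$ by Eq.~\eqref{EQ:G} of the Appendix.

\emph{Upper bound: the burn.} Let $\eps'=\sqrt2\lambda'R'^{-5/2}$ and $T=t_0R'^{3/2}$. The
ratio $\eps'/\eps$ has a limit less than $1$. Consider on $[-T,T]$ the trajectory
$\br=(X,Y,Z)$ with
\[
\br(0)=(R',0,0),\qquad \bv(0)=\big(0,\sqrt2\cos(\varphi/2)/R',0\big),\qquad \bu=(0,0,\eps').
\]
Its cost is $2\eps'T=G(\lambda',\varphi)\sqrt2/R'$. With $R'$ and $R'^{3/2}$ as units of
length and time, it is an $O(R^{-1/2})$ perturbation of the free fall on $[-t_0,t_0]$. Hence
\[
X=R'\big(\rho(|t|R'^{-3/2})+o(1)\big),\qquad Y,Z=O(R^{1/2}),\qquad \dot Y,\dot Z=O(R^{-1}).
\]
From $\dot E=\eps'\dot Z$ and $\dot\bh=\eps'(Y,-X,0)$, we deduce
\[
E(\pm T)\sim-1/R',\qquad
\bh(\pm T)=\sqrt2\,\big(0,\mp\sin(\varphi/2),\cos(\varphi/2)\big)+o(1).
\]
The trajectory is invariant under $(t,Y)\mapsto(-t,-Y)$. Its two end orbits are therefore
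congruent. They have perigee radius $1+o(1)$ and apogee radius $(1+o(1))R'$, and they make an
angle $\varphi+o(1)$. By the same symmetry, $\bL(T)$ and $\bL(-T)$ differ only in the sign of
their second component $L_2$. The identity
$\dot\bL=2(\bv\cdot\bu)\br-(\br\cdot\bu)\bv-(\br\cdot\bv)\bu$ gives
$\dot L_2=\eps'(2Y\dot Z-Z\dot Y)$. Since $L_2(0)=0$, we get $L_2(T)=O(R^{-3/2})$. As
$\|\bL\|\to1$, the two perigee directions differ by $O(R^{-3/2})$.

\emph{Upper bound: corrections.} A homothety of ratio $1+o(1)$ gives the end orbits exactly
the prescribed perigee radius. The burn then lies in $\cA$ and still has $\|\bu\|\le\eps$.
Tangential thrust at the perigee, before and after the burn, adjusts the apogee radii to $R'$
at cost $o(1/R)$. An isometry places the first end orbit on the current orbit, with the turn
in the required sense.

It remains to correct the orientation of the second end orbit. An orbit of eccentricity $e$
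is rotated by a small angle $\alpha$ within its plane by one safe radial impulse of size
$2(e/h)\sin(\alpha/2)$. It is rotated by $\alpha$ about its latus rectum by one safe impulse
of size $(2/h)\sin(\alpha/2)$. By Proposition~\ref{PR:impulse}, the perigee direction is
thus restored at cost $O(R^{-3/2})$. What is left is a plane change of angle $o(1)$, which
costs $o(1/R)$ by Remark~\ref{RE:arc}.
\end{proof}

We finally return to $\Sigma_{\mathrm{sat}}$, with initial mass $m_i$ and dry mass
$M_0\in(0,m_i)$. The available $\Delta v$ is $V_{\max}=\beta^{-1}\ln(m_i/M_0)$. The
\emph{limiting thrust} $\tau_*$ of an OTP is the infimum of the values of $\tau_{\max}$ for
which it can be performed within $\cA$ with $m\ge M_0$.

\begin{corollary}\label{CO:limiting}
For $\bx_i,\bx_f\in\cP^+$:
\begin{description}
\item[$1)$] if $V_{\max}>D_0$, and in particular if $V_{\max}>\kappa I$, then $\tau_*=0$;
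\item[$2)$] if $D_\infty<V_{\max}<D_0$, then $0<\tau_*<\infty$.
\end{description}
For the plane changes of Proposition~\ref{PR:law}, fix $\beta$, $m_i$ and
$f\in(2\sin(\theta/2),\theta)$, and let $V_{\max}=fw_R$. Then
\[
\tau_*\sim\lambda_f\,m_i\,w_R\,R^{-3/2}\qquad(R\to\infty),
\]
where $\lambda_f$ is the unique solution of $F(\lambda_f,\theta)=f$. If $\theta\le\pi/4$,
then $\lambda_f$ decreases to $1$ as $f$ increases to $\theta$.
\end{corollary}

\begin{proof}
Under the correspondence $\btau=m\bu$, the final mass is $m_i\exp(-\beta\int\|\bu\|\,dt)$.
The transfer is therefore possible if $D_{\tau_{\max}/m_i}<V_{\max}$, and impossible if
$D_{\tau_{\max}/M_0}>V_{\max}$. This proves 1) and 2). If $V_{\max}=fw_R$, then
$M_0/m_i\to1$, and the rest follows from Proposition~\ref{PR:law} and Lemma~\ref{LE:F}.
\end{proof}

\noindent For $\theta\le\pi/4$, the limit of $\tau_*/(m_iw_RR^{-3/2})$ thus jumps from $1$ to
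$0$ as $f$ crosses $\theta$. In physical units, the critical value $\lambda=1$ corresponds to
the acceleration
\begin{equation}\label{EQ:critical}
\eps_c=v_a\sqrt{\mu/r_a^3}.
\end{equation}
To leading order, all engines below this level need the same $\Delta v$ for such a plane
change, and all engines above it need less.

\section{Numerical Examples}\label{SE:numerical}

We take $r_c=6464$ km, as in Ref.~\cite{CC}, and $\mu=398600$ km$^3$/s$^2$. The table
evaluates Remark~\ref{RE:arc} and Proposition~\ref{PR:lower} for two plane changes, in the
limit where the perigee radius decreases to $r_c$. Speeds are in m/s.

\begin{center}
\begin{tabular}{lccccc}
\hline
Apogee & $r_a$ (km) & $\theta$ (rad) & one impulse & $D_0$ at least & $D_0$ at most\\
\hline
Geostationary radius & 42164 & 0.90 & 1379 & 1410 & 1427\\
Lunar distance & 384400 & 0.99 & 175.95 & 183.31 & 183.35\\
\hline
\end{tabular}
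\end{center}

\noindent In the two-body model, a sufficiently weak engine thus loses more than $2.2\%$ in
the first case and more than $4.1\%$ in the second, however long the transfer lasts. For the
second orbit, Eq.~\eqref{EQ:critical} gives $\eps_c\approx4.9\times10^{-4}$ m/s$^2$, or about
$0.5$ N per tonne, which is in the range of electric propulsion. This last figure is only
indicative, since Proposition~\ref{PR:law} comes with no error estimate at finite $R$.

\section{Conclusion}\label{SE:conclusion}

The controllability of the OTP for every thrust cannot be strengthened to controllability
with the same fuel. Because of the atmosphere, the least $\Delta v$ depends on the thrust
even in free time, and an OTP with finite fuel can have a positive limiting thrust. The worst
loss is exactly the factor $1/(2\sin\frac12)$ relative to safe impulsive transfers, and also
relative to all transfers in $\cP$ when the terminal orbits are aligned. For arbitrary
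terminal orbits and all transfers in $\cP$, we have shown only that the worst factor lies
between $1/(2\sin\frac12)$ and $3$. Its exact value remains open.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{LE:F}]
The free fall has the parametrization
\[
\rho=\frac{1+\cos\psi}{2},\qquad t=\frac{\psi+\sin\psi}{2\sqrt2},\qquad
\sigma=\frac{3\psi+4\sin\psi+\sin\psi\cos\psi}{8\sqrt2},\qquad 0\le\psi\le\pi .
\]
Since $\sigma$ is strictly concave, $\nu(s)=\sigma^{-1}(s)/s$ increases strictly from $1$ to
$4/3$ on $[0,\sigma(t_*)]$. Extend $\nu$ by the value $4/3$. For $\varphi\le1$ we have
$2\sin(\varphi/2)/\varphi\ge1/\kappa>3/4$, and therefore
\begin{equation}\label{EQ:G}
H(\lambda,\varphi):=\frac{G(\lambda,\varphi)}{\varphi}
=\min\Big\{1,\ \frac{2\sin(\varphi/2)}{\varphi}\,
\nu\Big(\frac{\sin(\varphi/2)}{\lambda}\Big)\Big\},
\quad\text{with } \nu<\frac43 \text{ where } H<1 .
\end{equation}
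The function $H$ is nonincreasing in $\lambda$ and extends continuously to
$(0,\infty]\times[0,1]$, with $H(\lambda,0)=1$. Moreover
$C(\lambda,\theta)=\theta\inf\sum s_jH(\lambda,\theta s_j)$, the infimum being over
$s_j\ge0$ with $\sum s_j=1$. Hence $C$ and $F$ are continuous on $(0,\infty]\times[0,1]$ and
nonincreasing in $\lambda$. By the subadditivity of the sine,
$F(\infty,\theta)=C(\infty,\theta)=2\sin(\theta/2)$. Clearly $F\le C\le\theta$.

Suppose $C(\lambda,\theta)=\theta-2\eta$ with $\eta>0$, and let $\lambda'>\lambda$. A nearly
optimal partition has $\sum\varphi_j(1-H(\lambda,\varphi_j))\ge\eta$. Its angles lying in the
compact set $\{\varphi:H(\lambda,\varphi)\le1-\eta/2\}$ then have sum at least $\eta/2$. On
that set, $H(\lambda,\cdot)-H(\lambda',\cdot)$ has a positive minimum by Eq.~\eqref{EQ:G}.
Thus $C(\lambda',\theta)<C(\lambda,\theta)$. If $F(\lambda,\theta)<\theta$, the infimum
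defining $F$ is attained at some $\chi>0$ for which $C(\lambda\chi^{-5/2},\theta)<\theta$.
Hence $F(\lambda',\theta)<F(\lambda,\theta)$.

From $\ddot\rho\le-1$ we get $\rho\le1-t^2/2\le\cos t$, so $\sigma(t)\le\sin t$. For
$s\ge1$, it follows that
\[
G(s,\varphi)\ge2s\arcsin\frac{\sin(\varphi/2)}{s}
=\int_0^\varphi\frac{dx}{\sqrt{1+(1-s^{-2})\tan^2(x/2)}}
\ge\varphi-\frac{1-s^{-2}}{2}\,Q(\varphi),
\]
where $Q(\varphi)=2\tan(\varphi/2)-\varphi$. Since $Q$ is superadditive,
\[
C(s,\theta)\ge\theta-\tfrac12(1-s^{-2})\,Q(\theta)\qquad(s\ge1).
\]
In particular, $C(\lambda,\theta)=\theta$ for $\lambda\le1$. Separating the cases
$\chi\ge\lambda^{2/5}$ and $\chi<\lambda^{2/5}$, we find
$F(\lambda,\theta)\ge\min(\theta,1-\lambda^{2/5})$. This completes the proof of 1).

Taking $s=\chi^{-5/2}$ and using $1-\chi^5\le5(1-\chi)$, we obtain
\[
1-\chi+\chi\,C(\chi^{-5/2},\theta)\ge\theta+(1-\chi)\big(1-\theta-\tfrac52Q(\theta)\big).
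\]
The last factor decreases with $\theta$ and equals $6+3\pi/8-5\sqrt2>0.1$ at $\theta=\pi/4$.
Hence $F(\lambda,\theta)=\theta$ for $\lambda\le1$ and $\theta\le\pi/4$. Finally,
$\sigma(t)=t-t^3/6+O(t^5)$ gives
\[
2\lambda\,\sigma^{-1}\Big(\frac{\sin(\varphi/2)}{\lambda}\Big)
=\varphi-\frac{1-\lambda^{-2}}{24}\,\varphi^3+O(\varphi^5).
\]
For $\lambda>1$ and small $\varphi>0$, we conclude that
$F(\lambda,\theta)\le G(\lambda,\varphi)+\theta-\varphi<\theta$, which proves 2).
\end{proof}

\end{document}
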